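# Projection Bounds for Modified Treatment Policies with an Unknown Positivity Region: Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When a modified treatment policy leaves the support of the data, its mean outcome can be bounded under a Lipschitz assumption by anchoring unsupported values inside a region of adequate positivity. Koo et al. (2026) obtain root-$n$ inference for their interior-displaced projection bounds when this region is fixed. They suggest that the parametric rate may survive estimation of the region. We show that it does not when the region is the support. Consider $p\ge2$ continuous variables distributed uniformly on an unknown convex set of bounded curvature, a bounded outcome with a Lipschitz regression, and a smooth invertible policy that can violate positivity. At any fixed admissible displacement level, the minimax rate for either endpoint is $n^{-(p+2)/(p^2+2p+3)}$, up to a logarithmic factor. Root-$n$ estimation is possible in the same model if the set is known. If the density is only bounded above and below, the minimax exponent falls to $1/(p+1)$. In both cases the endpoints converge more slowly than the region itself.

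## 1 Introduction

A modified treatment policy (MTP) changes each individual's natural value of treatment, for example by reducing one component of an exposure mixture. The resulting treatment–covariate values may lie outside the support of the data. The mean outcome under the policy is then not point identified.

Koo et al. (2026) bound this mean by comparing each unsupported value with an anchor in a convex region of adequate positivity. They project the value onto the region and then move the projection a short distance inward. For a fixed region, the endpoints of the resulting interval have influence functions, and their estimators are asymptotically normal under nuisance-rate conditions.

In practice the region is learned from data, typically as a smoothed convex hull. Section 8 of their paper proposes treating it as a further nuisance parameter, and raises the possibility of parametric-rate inference for the endpoints despite slower convergence of the region. There is a precedent: the volume of a convex set can be estimated from a uniform sample faster than $n^{-1/2}$ in every dimension (Gayraud, 1997; Baldin and Reiß, 2016). We determine how far this extension can go when the region is the support.

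### 1.1 Results and Contributions

We work with $p\ge2$ continuous variables, a convex support of bounded curvature, a bounded outcome with a Lipschitz regression, and a smooth invertible policy that can violate positivity.

The convex hull locates the boundary to within about $n^{-2/(p+1)}$, but it locates the normal direction only to within about $n^{-1/(p+1)}$. An error in the normal direction moves the anchors by a comparable amount. A Lipschitz regression can oscillate in step with these errors, so averaging over the policy distribution does not remove them. We show that a higher-order correction removes a small part of the error when the design is uniform, and that no method removes polynomially more.

Our contributions are as follows.

1. For uniform designs, we find the minimax exponent $\beta_p=(p+2)/(p^2+2p+3)$ of either endpoint (Theorem 1). Since $\beta_p\le4/11$, uniform root-$n$ estimation fails in every dimension $p\ge2$, and in every larger model.
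2. For densities that are only bounded above and below, we show that the exponent is $1/(p+1)$ and that a plug-in estimator attains it (Theorem 2).

### 1.2 Related Work

**Lipschitz bounds without positivity.** Khan et al. (2024) estimate sharp Lipschitz bounds at the minimax rate $n^{-1/(p+2)}$, up to logarithms, when the overlap region is known. Chen and Gao (2025) give minimax rates for integrals of a regression over a submanifold. Those functionals are irregular even when the geometry is known. Under a uniform design, the endpoints studied here are root-$n$ estimable given the region, so the entire loss comes from not knowing it.

**Functionals of an unknown support.** Dümbgen and Walther (1996) give the Hausdorff rate of the convex hull. Chazal et al. (2010) show that distributions of projected points are stable with exponent $1/2$ in Hausdorff distance, which is the mechanism behind the plug-in rate. Reiß and Wahl (2019) obtain minimax rates for integrals of functions of a boundary's height. Our endpoints also depend on the boundary's normal direction and on an unknown regression. We know of no earlier minimax result for them with an unknown region.

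**Techniques.** Correlating the perturbations of two nuisance functions follows Robins et al. (2009). Moment matching follows Lepski et al. (1999), and Theorem 2 uses the version for support size in Wu and Yang (2019). For Theorem 1 we match inclusion probabilities of random sets using Cayley's determinantal operator (see Caracciolo et al., 2013). Our estimator combines the critical-point index of Banchoff (1967) with a multivariate version of the pseudo-estimator of Reiß and Wahl (2019). Approximating curvature through inscribed triangulations goes back at least to Fu (1993).

## 2 Projection Bounds with an Unknown Region

We observe $n$ independent copies of $(W,Y)\sim P$, where $W\in\mathbb R^p$ collects the continuous treatments and covariates, and $p\ge2$. We use a single stratum and the Euclidean metric. Let $Q(w)=\mathbb E[Y\mid W=w]$. A known policy sends $W$ to $\mathsf d(W)$. We write $\mathbb B$ for the closed unit ball, $|H|$ for volume, and $d_{\rm H}$ for Hausdorff distance.

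Let $\Pi_H$ be the projection onto a convex region $H$, and let $\phi(r)=\epsilon(1-e^{-r/\epsilon})$. Define

$$S_x(w)=x-\phi(|w-x|)\frac{w-x}{|w-x|},\qquad S_x(x)=x,\qquad T_H(w)=S_{\Pi_H(w)}(w).$$

Thus $T_H$ is the identity on $H$. Outside $H$, it is the interior-displaced projection of Koo et al. (2026). Taking $H$ to be the support of $W$, their lower and upper endpoints are

$$\theta_{l,u}(P)=\mathbb E\big[\,Q(T_H(\mathsf d(W)))\mp L\,|\mathsf d(W)-T_H(\mathsf d(W))|\,\big].$$

**Definition 1 (Models).** Let $\mathcal K$ consist of the sets $H=H'+\rho\mathbb B\subseteq R\mathbb B$ with $H'$ nonempty, compact and convex. For $M\ge1$, let $\mathcal P_M$ consist of the laws for which:

- $W$ has support $H\in\mathcal K$ and a density satisfying $M^{-1}\le|H|f_W\le M$ on $H$;
- $Y\in[0,1]$, and $Q$ is $L$-Lipschitz on $H$.

Regions in $\mathcal K$ satisfy the boundary condition of Koo et al. (2026, Assumption 4) with $\epsilon_{\max}=\rho$. The model $\mathcal P_1$ consists of uniform designs.

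**Assumption 1 (Policy and constants).** The constants are fixed, with $L>0$ and $0<\epsilon<\rho<1$. The policy $\mathsf d$ is a $C^1$ diffeomorphism of $\mathbb R^p$. Some closed ball $H_0$ of radius one in the interior of $R\mathbb B$ satisfies $\mathsf d(H_0)\not\subseteq H_0$.

The last condition asks that positivity can fail. When $R>2$, it holds for every nonzero additive shift and every proportional reduction, by a factor in $(0,1)$, of one or more exposures.

For either endpoint $*\in\{l,u\}$, the minimax risk is

$$\mathfrak R_n(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta_*(P)|.$$

All statements are for sufficiently large $n$. Constants may depend on $p$, $M$ and the quantities in Assumption 1.

## 3 Minimax Rates for the Endpoints

### 3.1 Two benchmarks

We first record what is possible when the region is known, and how well the region can be learned.

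**Proposition 1 (Known region and region estimation).** *Suppose Assumption 1 holds.*

*(i) An estimator that is given $H$ has risk at most $Cn^{-1/2}$ over $\mathcal P_1$.*

*(ii) There is an estimator $\hat H\in\mathcal K$ such that, under every $P\in\mathcal P_M$, $d_{\rm H}(\hat H,H)\le C(\log n/n)^{2/(p+1)}$ with probability at least $1-1/n$.*

### 3.2 Uniform designs

The following theorem is our main result.

**Theorem 1 (Minimax rate with an unknown region).** *Suppose Assumption 1 holds, and let $\beta_p=(p+2)/(p^2+2p+3)$. For either endpoint,*

$$c\,n^{-\beta_p}\ \le\ \mathfrak R_n(\mathcal P_1)\ \le\ C\,(\log n/n)^{\beta_p}.$$

The lower bound uses binary outcomes, smooth regions converging to a ball, and regressions that are $L/2$-Lipschitz. It therefore does not depend on corners or on a binding Lipschitz constraint.

The exponent comes from an interaction among $p+1$ observations. A cluster of $p$ points near the boundary carries information about its tangent plane. One outcome along the inward normal carries information about the regression at the corresponding anchors. Our estimator uses U-statistics of order at most $p+1$, and the lower bound constructs two priors that can be distinguished only through such configurations.

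Corollary 1 of Koo et al. (2026) gives confidence intervals that cover the whole bound interval when the region is fixed. The next result gives the cost of that guarantee when it is unknown.

**Corollary 1 (Set coverage).** *Suppose Assumption 1 holds, and $[\hat l,\hat u]$ contains $[\theta_l,\theta_u]$ with probability at least $1/2$ under every $P\in\mathcal P_1$. Then $\hat u-\theta_u\ge cn^{-\beta_p}$ with probability at least $1/5$ under some $P\in\mathcal P_1$.*

### 3.3 Designs with a bounded density

Without uniformity, a thinly populated part of the support can imitate a missing part. Higher-order corrections then give no polynomial gain.

**Theorem 2 (Minimax exponent for bounded densities).** *Suppose Assumption 1 holds and $M>1$. For either endpoint and every $\delta>0$,*

$$c_\delta\,n^{-1/(p+1)-\delta}\ \le\ \mathfrak R_n(\mathcal P_M)\ \le\ C\,(\log n/n)^{1/(p+1)}.$$

*The lower bound holds even if the estimator is given $Q$.*

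The table compares the exponents. Koo et al. (2026) have $p=2$ in their simulations and $p=8$ in their application.

| Target and design | $p=2$ | $p=3$ | $p=8$ |
|---|---|---|---|
| Endpoints, known region, uniform design (upper bound) | 1/2 | 1/2 | 1/2 |
| Region in Hausdorff distance (upper bound) | 2/3 | 1/2 | 2/9 |
| Endpoints, unknown region, uniform design | 4/11 | 5/18 | 10/83 |
| Endpoints, unknown region, bounded density | 1/3 | 1/4 | 1/9 |

## 4 Conclusion and Discussion

Interior displacement makes projection bounds regular in the outcome regression, but it leaves them sensitive to the geometry of the region. In our models, the endpoints attached to an unknown support are harder to estimate than the support itself.

These results concern the endpoints as population parameters. They do not conflict with Supplementary Corollary S1 of Koo et al. (2026), which covers the policy mean using bounds attached to the estimated regions. They give a reason to prefer that formulation.

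We have not removed the logarithmic gap in Theorem 1 or the subpolynomial gap in Theorem 2. Smoother regressions and density-trimmed regions are not treated. The estimator in Theorem 1 serves to establish the rate and is not tuned for practice.

# Supplementary Material

## A Proofs

Write $m=p-1$. Extend $Q$ to an $L$-Lipschitz function from $\mathbb R^p$ to $[0,1]$. Points $w$ range over the bounded set $\mathsf d(R\mathbb B)$. Let $\nu_H$ be the law of $\mathsf d(W)$ when $W$ is uniform on $H$. Its density is bounded uniformly over $\mathcal K$. We identify measures with their densities and write $T_\#$ for pushforward by $T$. The three lemmas are proved in Section A.5.

**Lemma S1 (Geometry).** *Let $H,\tilde H\in\mathcal K$ with $d_{\rm H}(H,\tilde H)\le b^2\le1$, and let $x,x'\in R\mathbb B$.*

*(i) The quantities $|H\triangle\tilde H|$, $\|\nu_H-\nu_{\tilde H}\|_1$ and $|w-T_Hw|-|w-T_{\tilde H}w|$ are $O(b^2)$.*

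*(ii) $|\Pi_Hw-\Pi_{\tilde H}w|\lesssim b$ and $|S_xw-S_{x'}w|\le2|x-x'|$.*

*(iii) Pushforward by $T_H$ or $S_x$ is bounded on $L^2$ and $L^\infty$, uniformly in $H$ and $x$.*

*(iv) The outward normal of $H$ is $1/\rho$-Lipschitz. Within distance $(\rho+\epsilon)/2$ of $\partial H$, the nearest-boundary-point map is $2\rho/(\rho-\epsilon)$-Lipschitz. It sends $T_Hw$ to $\Pi_Hw$ for $w\notin H$.*

### A.1 Proof of Proposition 1

For (i), the density $\alpha=(T_H)_\#\nu_H$ is bounded by Lemma S1. The estimator

$$|H|\,n^{-1}\sum_iY_i\alpha(W_i)\mp L\int|w-T_Hw|\,d\nu_H$$

is unbiased and has variance $O(1/n)$.

For (ii), every cap of $H$ of height $t\le\rho$ contains a cap of the same height of a ball of radius $\rho$. It therefore has probability at least $ct^{(p+1)/2}$. Support functions are $R$-Lipschitz. A union bound over a $t/R$-net of directions shows that the sample hull is within $3t$ of $H$, except with probability $Ct^{-m}\exp(-cnt^{(p+1)/2})$. Take $t=C(\log n/n)^{2/(p+1)}$. Choose $\hat H$ from a countable dense subset of $\mathcal K$ to minimize the distance to the hull up to $t$. ∎

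### A.2 Proof of the lower bound in Theorem 1 and of Corollary 1

We construct two priors that separate the endpoints but give nearly the same distribution of the data. Set

$$b=n^{-1/(p+1)},\qquad \tau=c_*\,b^{m/(p^2+2p+3)},\qquad h=b\tau\asymp n^{-\beta_p},$$

where $c_*$ is a small constant chosen last. Steps 1 and 2 use only $b^2\ll h\ll b$.

Fix a nonzero smooth function $\chi$, compactly supported in the open unit ball of $\mathbb R^m$ and orthogonal to all polynomials of degree at most two. For a $p\times p$ matrix $\xi$, define

$$e(u)=(1,u^\top)^\top,\qquad \gamma_\xi(u)=\chi(u)\,e(u)^\top\xi\,e(u),\qquad \Omega=\det(\partial/\partial\xi_{ik}).$$

Then $\int\gamma_\xi=0$. Let $q=\Delta(\chi^p)$, which is nonzero, and for $s,t>0$ put

$$F_{s,t}(\gamma)=\int q(u+s\nabla\gamma(u))\det(I-t\nabla^2\gamma(u))\,du.$$

The next lemma shows that $\Omega$ annihilates products involving fewer than $p$ boundary heights, but does not annihilate $F_{s,t}$.

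**Lemma S2 (Determinant identities).** *(i) For points $u_1,\dots,u_N$ and smooth functions $\Theta_i$,*

$$\Omega\prod_i\Theta_i(\gamma_\xi(u_i))=\sum_{|A|=p}D_A^2\prod_{i\in A}\chi(u_i)\Theta_i'(\gamma_\xi(u_i))\prod_{i\notin A}\Theta_i(\gamma_\xi(u_i)),$$

*where $D_A=\det(e(u_i))_{i\in A}$.*

*(ii) The derivative of $F_{s,t}$ at zero in direction $\gamma$ is $-(s+t)\int\gamma\,\Delta q$. For a constant $c_p>0$,*

$$\Omega F_{s,t}(\gamma_\xi)\big|_{\xi=0}=(-1)^mc_p\,s(s+t)t^{m-1}\int q^2.$$

**Step 1: a family of distributions.** By Assumption 1, the interior of $\mathsf d(H_0)$ contains a point outside $H_0$. Hence there are a patch of $\partial H_0$ and numbers $0<r_1<r_2$ with the following property: $\nu_{H_0}$ is continuous and bounded below near all points at normal distance $r\in[r_1,r_2]$ from the patch. Fix a nonzero smooth $\omega\ge0$, compactly supported in $(\phi(r_1),\phi(r_2))$.

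Choose $\asymp b^{-m}$ points of the patch that are $10b$ apart. At each one, use orthonormal coordinates $(z,y)\in\mathbb R^m\times\mathbb R$ in which that point is the origin and the center of $H_0$ is $(0,-1)$. We call the cone $\{|z|<3b(1+y)\}$ a *cell*. The cells are disjoint. Near the origin, $\partial H_0$ is the graph of $g_0(z)=\sqrt{1-|z|^2}-1$.

Let $C_0=6\rho/(\rho-\epsilon)$. In each cell choose $\asymp\tau^{-m}$ centers $c_j$ with $|c_j|\le b/2$ that are $2C_0h$ apart. Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, equal to one on $|u|\le1$ and supported in $|u|<2$. For a small constant $a$, replace $g_0$ by

$$g(z)=g_\eta(z)+h^2\sum_j\gamma_j\Big(\frac{z-c_j}h\Big),\qquad g_\eta(z)=g_0(z)+b^2\chi_0(z/b)\,\eta^\top e(z/b).$$

Here $\eta\in[-a,a]^p$, and each $\gamma_j$ is smooth, supported in the unit ball, and satisfies $\|\gamma_j\|_{C^2}\le a$. For signs $\zeta_j$, let the regression in the cell be $Q=1/2+\sum_j\zeta_jQ_j$, where

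$$Q_j(z,y)=a\,h\,\omega(-y)\,q\Big(\frac{z-c_j+y\nabla g_\eta(c_j)}{(1+y)h}\Big).$$

The supports of the $Q_j$ are thin tubes along inward normals. They lie in the cell for small $a$. They are disjoint because $\nabla^2g_\eta=-I+O(b^2)$ on $|z|\le b$.

A cell may instead be *idle*, meaning that $Q=1/2$ and the boundary is $g^\circ=g_0+3pa\,b^2\chi_0(z/b)$. Note that $g^\circ\ge g$ for every choice above. Outside the cells, keep $H_0$ and set $Q=1/2$. Let $W$ be uniform on the resulting set $H$, and let $Y$ be Bernoulli with mean $Q(W)$.

The principal curvatures of $H$ are $1+O(a)$. By Blaschke's rolling theorem, a smooth convex body with curvatures at most $1/\rho$ has $\rho\mathbb B$ as a Minkowski summand (Schneider, 2014, Section 3.2). Thus, for small $a$, we have $H\in\mathcal K$ and $Q$ is $L/2$-Lipschitz.

**Step 2: the endpoints.** Since $d_{\rm H}(H,H_0)\lesssim b^2$, Lemma S1(i) gives a constant $t_*$ such that

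$$\theta_*=t_*+\sum_{\text{non-idle cells}}\ \sum_j\zeta_j\Lambda_j+O(b^2),\qquad \Lambda_j=\int Q_j(T_Hw)\,d\nu_{H_0}(w).\tag{S1}$$

Lemma S1(iii) gives $|\Lambda_j|\lesssim h^p$. The support of $Q_j$ is within $3h$ of the inward normal at $(c_j,g(c_j))$. By Lemma S1(iv), an exterior point contributes to $\Lambda_j$ only if its projection has $|z-c_j|\le C_0h$. Hence $\Lambda_j$ depends only on $\eta$ and $\gamma_j$.

Consider an exterior point at distance $r$ from the boundary point over $z=c_j+hu$. Its anchor has height $-\phi(r)+O(b^2)$ and horizontal position $z+\phi(r)\nabla g(z)+O(b^3)$. Moreover,

$$\nabla g(z)=\nabla g_\eta(c_j)-hu+h\nabla\gamma_j(u)+O(b^2h),$$

$$dw=h^m\{\det((1+r)I-r\nabla^2\gamma_j(u))+o(1)\}\,du\,dr.$$

With $s=\phi(r)/(1-\phi(r))$ and $t=r/(1+r)$, it follows uniformly that

$$\Lambda_j=\int Q_j\,d\nu_{H_0}+a\,h^p\Big\{\int_{r_1}^{r_2}\omega(\phi(r))\,\nu_{H_0}(0,r)\,(1+r)^mF_{s,t}(\gamma_j)\,dr+o(1)\Big\}.\tag{S2}$$

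The first term comes from interior points and does not involve $\gamma_j$.

**Step 3: the priors.** Let $\pi$ be the uniform density on a cube of matrices centered at zero. Take the cube so small that $\|\gamma_\xi\|_{C^2}\le a$ and $(-1)^m\Omega F_{s,t}(\gamma_\xi)\ge c$ on it, for all $r\in[r_1,r_2]$. This is possible by Lemma S2(ii).

Choose a nonzero smooth $\varpi\ge0$ supported inside the cube, scaled so that $\psi=-\Omega\varpi$ satisfies $|\psi|\le\pi$. Integration by parts gives

$$\int\psi=0,\qquad \int F_{s,t}(\gamma_\xi)\psi(\xi)\,d\xi\ge c'>0.$$

Under both priors, labeled $+$ and $-$, the cells are independent and each is idle with probability $1/2$. In a non-idle cell, $\eta$ is uniform on $[-a,a]^p$. The pairs $(\zeta_j,\xi_j)$ are independent of $\eta$ and of each other. The sign $\zeta_j$ is uniform, $\xi_j$ has conditional density $\pi\pm\zeta_j\psi$, and $\gamma_j=\gamma_{\xi_j}$.

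In such a cell, $\mathbb E_\pm[\zeta_j\Lambda_j]=\pm\mathbb E_\eta\int\Lambda_j\psi$. By (S2), the double sum in (S1) has mean $\pm d_n$, with $d_n\gtrsim b^{-m}\tau^{-m}h^p=h$. Each cell contributes $O(b^mh)$, so the variance is $O(b^mh^2)$. Under the two priors, therefore,

$$\theta_*=t_*\pm d_n+o_P(h).\tag{S3}$$

**Step 4: the distance between the mixtures.** Replace the sample by a marked Poisson process of intensity $\lambda=3n/|H_0|$ on $H$. It has at least $n$ points with probability tending to one, and $n$ randomly selected points form the original sample. It suffices to bound the total variation distance in this experiment, where the cells are independent.

Fix a cell. Let $\mathbb E^\circ$ denote expectation under the idle state, and let $\mathcal L_\pm$ be the mixture likelihood ratios relative to that state. Then $\mathcal L_\pm\ge1/2$. Call the points with $|z|\le2b$ and $y\ge-Cb^2$ the *boundary data*, with $C$ large enough that all the graphs lie above this level. Their expected number is $O(1)$.

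A non-idle state has likelihood ratio

$$e^{\lambda\int(g^\circ-g)}\,I_0\prod_jI_j\,\ell_j^{\zeta_j},\qquad \ell_j^\pm=\prod_i\{1\pm2Q_j(W_i)(2Y_i-1)\}.$$

Here $I_j$ indicates that the boundary data over the disc $|z-c_j|\le h$ lie below $g$, and $I_0$ does the same for the remaining boundary data. The exponential is bounded. It depends only on $\eta$, because $\int\gamma_\xi=0$.

Averaging over $(\zeta_j,\xi_j)$ turns the $j$th factor into

$$A_j\frac{\ell_j^++\ell_j^-}2\pm B_j\frac{\ell_j^+-\ell_j^-}2,\qquad A_j=\int I_j\pi,\quad B_j=\int I_j\psi,\quad |B_j|\le A_j\le1.$$

For fixed $\eta$, the pairs $(\ell_j^+,\ell_j^-)$ are independent of each other and of the boundary data. They satisfy $\mathbb E^\circ[\ell_j^\zeta\ell_j^{\zeta'}]=e^{\zeta\zeta'\mu}$, where $\mu=4\lambda\int Q_j^2\lesssim\tau^{p+1}$.

Given the boundary data, each averaged factor thus has second moment at most $e^\mu$. The difference between its two versions has second moment $4B_j^2\sinh\mu$. Telescoping the product, using $\tau^{-m}\mu\lesssim1$, and applying Minkowski's inequality in $\eta$ gives

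$$\mathbb E^\circ(\mathcal L_+-\mathcal L_-)^2\lesssim\tau^{p+1}\,\mathbb E^\circ\Big(\sum_j\mathbb E_\eta|B_j|\Big)^2.\tag{S4}$$

To bound $B_j$, write the boundary data over its disc as $(z_i,y_i)$. Set $u_i=(z_i-c_j)/h$ and $\sigma_i=(y_i-g_\eta(z_i))/h^2$. Approximate $I_j$ by $\prod_i\Theta(\gamma_\xi(u_i)-\sigma_i)$, where $\Theta$ is a smooth distribution function with $\Theta'$ supported in $[-1,0]$. By integration by parts and Lemma S2(i), the corresponding approximation of $|B_j|$ is at most

$$C\sum_{|A|=p}D_A^2\int\varpi(\xi)\prod_{i\in A}\Theta'(\gamma_\xi(u_i)-\sigma_i)\,d\xi.$$

The affine map $\eta\mapsto(\sigma_i)_{i\in A}$ has absolute determinant $\tau^{-2p}\tau^m|D_A|=\tau^{-(p+1)}|D_A|$. Each summand therefore has $\eta$-expectation $O(\tau^{p+1}|D_A|)=O(\tau^{p+1})$. Since $|\nabla g_\eta|\lesssim b$, the summand vanishes unless the heights $y_i$, $i\in A$, are within $Cbh$ of each other.

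Let $\Theta$ tend to the unit step. Fatou's lemma gives $\sum_j\mathbb E_\eta|B_j|\lesssim\tau^{p+1}N$, where $N$ counts the $p$-subsets of the boundary data with horizontal spread at most $2h$ and vertical spread at most $Cbh$.

By the Poisson moment formula, $\mathbb E^\circ N\lesssim\lambda b^{p+1}(\lambda h^m\,bh)^m\asymp\tau^{pm}$. In the expansion of $\mathbb E^\circ N^2$, each point belonging only to the second subset contributes a factor $O(1)$. Hence $\mathbb E^\circ N^2\lesssim\tau^{pm}$ also.

By (S4) and $\mathcal L_\pm\ge1/2$, the squared Hellinger distance in one cell is

$$O(\tau^{3(p+1)+pm})=O(\tau^{p^2+2p+3}).$$

Summing over the cells gives $O(c_*^{p^2+2p+3})$. For small $c_*$, the mixtures for the original sample are therefore within $1/4+o(1)$ in total variation.

**Step 5: conclusion.** Any test between the mixtures has total error at least $3/4-o(1)$. Applying this to the test $\hat\theta>t_*$ and using (S3) gives $\mathfrak R_n(\mathcal P_1)\gtrsim h$.

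For Corollary 1, the event $\hat u\ge t_u+d_n/2$ has probability at least $1/2-o(1)$ under the $+$ mixture. It thus has probability at least $1/4-o(1)$ under the $-$ mixture, where $\theta_u\le t_u-d_n/2$ with probability tending to one. ∎

### A.3 Proof of the upper bound in Theorem 1

We estimate the density of the anchors and use it to weight the outcomes. The following lemma locates a minimizer using comparisons among at most $p$ values at a time.

Use the Freudenthal triangulation of $\mathbb R^m$ with vertex set $h\mathbb Z^m$, which divides each lattice cube into $m!$ simplices. For distinct labels $f_v$ on the vertices, define

$$\iota_v=\sum_{\sigma\ni v}(-1)^{\dim\sigma}\,\mathbb I\Big(f_v=\max_{v'\in\sigma}f_{v'}\Big).$$

The sum runs over simplices of all dimensions and has a bounded number of terms.

**Lemma S3 (Discrete index of a minimizer).** *Suppose $f$ has a Lipschitz gradient on the ball of radius $2r_0$ about $z^*$, with $\nabla f(z^*)=0$ and $I\preceq\nabla^2f\preceq C'I$ almost everywhere. Let the labels be $f_v=f(z_v)+h^2e_v$, where $|z_v-v|_\infty\le c_0h$ and $|e_v|\le1$. Suppose $c_0$ and $h$ are small enough, depending only on $m,r_0,C'$. Then, among vertices within $r_0$ of $z^*$, we have $\sum_v\iota_v=1$, and $\iota_v=0$ unless $|v-z^*|\le Ch$.*

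**Step 1: a pilot region.** Split the sample into thirds. By Proposition 1, the first third gives $\hat H\in\mathcal K$ with $d_{\rm H}(\hat H,H)\le b^2$, except with probability $O(1/n)$. Here $b=C(\log n/n)^{1/(p+1)}$. Condition on such a pilot, and set

$$\tau=b^{m/(p^2+2p+3)},\qquad h=b\tau\asymp(\log n/n)^{\beta_p},\qquad \lambda=b^{-(p+1)}.$$

These choices give

$$b\le\tau^m,\qquad b^2\le h,\qquad b^{p+1}\tau^{-(p+1)^2}=h^2.\tag{S5}$$

From the second third, retain an independent Poisson number of points with mean $\lambda|\hat H|=o(n)$. Enough points are available except with exponentially small probability. We may therefore treat them as a Poisson process on $H$ of intensity $\lambda\kappa$, where $\kappa=|\hat H|/|H|=1+O(b^2)$. Truncating the final estimator to the bounded range of $\theta_*$ makes both exceptional events negligible.

Write $\hat T=T_{\hat H}$ and $\hat\nu=\nu_{\hat H}$. Let $G=\{w\in\mathsf d(\hat H):\operatorname{dist}(w,\hat H)>C_2b\}$, with $C_2$ chosen below. On $\mathsf d(\hat H)\setminus G$, the maps $T_H$ and $\hat T$ differ by $O(b)$, and only on a set of volume $O(b)$. Lemma S1 yields

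$$\theta_*=\int\{Q(\hat Tw)\mp L|w-\hat Tw|\}\,d\hat\nu+\int_G\{Q(T_Hw)-Q(\hat Tw)\}\,d\hat\nu+O(b^2).\tag{S6}$$

Divide $G$ into $2p$ pieces according to the index and sign of the largest absolute coordinate of the normal at $\Pi_{\hat H}w$. We treat the piece on which the last coordinate is at least $p^{-1/2}$, and continue to call it $G$. The corrections for the other pieces are constructed in the same way and added.

**Step 2: locating the projection.** Write points as $(z,y)$. Let $\hat z(w)$ and $z^*(w)$ be the horizontal coordinates of $\Pi_{\hat H}w$ and $\Pi_Hw$. They differ by $O(b)$.

The pilot contains a ball of radius $\rho$ tangent at $\Pi_{\hat H}w$, and $H$ contains the concentric ball of radius $\rho-b^2$. On a neighborhood of fixed size, the two regions are therefore the subgraphs of concave functions $\hat g$ and $g$ with uniformly bounded, Lipschitz gradients. There $|g-\hat g|\lesssim b^2$. Taylor's formula with step $b$ then gives $|\nabla(g-\hat g)|\lesssim b$ on a slightly smaller neighborhood.

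For $w\in G$, the function $f(z)=|w-(z,g(z))|^2$ is minimized at $z^*(w)$, and

$$\tfrac12\nabla^2f=I+\nabla g\nabla g^\top-(w_p-g)\nabla^2g.$$

Since $g$ is concave and $w_p-g(z)\ge-C|z-z^*|$, Lemma S3 applies with uniform constants.

Let $Z_v$ be uniform on the cube $U_v=v+[-c_0h,c_0h]^m$. Let $E_v$ have a fixed smooth density supported in $[-1,1]$. Take all these variables to be independent, and let $\bar\iota_v(w)$ be the expected index for the labels $f(Z_v)+h^2E_v$.

Put $x_v=(v,\hat g(v))$ and $G_v=\{w\in G:|\hat z(w)-v|\le C_1b\}$. Choose $C_1$ so that $w\in G_v$ whenever $|v-z^*(w)|\le Ch$. Only $O(h^{-m})$ of these sets are nonempty. A vertex with nonzero index satisfies $|x_v-\Pi_Hw|\lesssim h$. Lemmas S1(ii) and S3 therefore give

$$Q(T_Hw)-Q(\hat Tw)=\sum_{v:\,w\in G_v}\{Q(S_{x_v}w)-Q(\hat Tw)\}\,\bar\iota_v(w)+O(h).\tag{S7}$$

The sum has $O(\tau^{-m})$ terms, and each expression in braces is $O(b)$.

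Choose $C_2$ so large that, for $w\in G_v$, the vector $w-x_v$ is within angle $\pi/4$ of the normal at $x_v$. The inner tangent balls and $\epsilon<\rho$ show that $S_{x_v}w$ and $\hat Tw$ have depth at least $cb$ in $\hat H$. Both therefore lie in $H$.

**Step 3: estimating the indices.** Fix a simplex $\sigma=\{v_0,\dots,v_k\}$ with $v_0=v$ and $k\le m$. For $z_i\in U_{v_i}$, write $X_i=(z_i,\hat g(z_i)+t_i)$ and $a_i=|w-X_i|^2$. Define

$$J_\sigma(w;z,t)=\mathbb P\big(a_0+h^2E_{v_0}>a_i+h^2E_{v_i},\ 1\le i\le k\big)\ \vartheta\Big(\frac{t_0}{b^2}\Big)\prod_{i=1}^k\vartheta\Big(\frac{t_i-t_0}{bh}\Big).$$

The function $\vartheta$ is smooth, compactly supported, and equal to one on a large fixed interval. By Step 2, all the cutoffs equal one when $t_i=(g-\hat g)(z_i)$.

Let $K_\sigma=\partial_{t_0}\cdots\partial_{t_k}J_\sigma$. For $w\in G_v$, set

$$\hat\iota_v(w)=\sum_{\sigma\ni v}(-1)^k(\lambda|U_v|)^{-(k+1)}\sum_{X_0,\dots,X_k}K_\sigma(w;z,t),$$

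where $X_i$ runs over the Poisson points above $U_{v_i}$. Set $\hat\iota_v=0$ off $G_v$.

The cubes are disjoint, and

$$\int K_\sigma\prod_i\mathbb I\{t_i\le(g-\hat g)(z_i)\}\,dt=J_\sigma\big(w;z,(g-\hat g)(z)\big).$$

The expectation of each simplex term is thus $\kappa^{k+1}$ times its contribution to $\bar\iota_v$. Hence

$$\mathbb E\hat\iota_v(w)=\bar\iota_v(w)+O(b^2)\qquad(w\in G_v).\tag{S8}$$

We next bound the second moment. Each derivative of the probability in $J_\sigma$ costs a factor $O(h^{-2})$. For $i\ge1$, its derivative in $t_i$ vanishes unless $|a_i-a_0|\le2h^2$. Each derivative of the cutoffs costs $O(\tau h^{-2})$. Therefore

$$K_\sigma^2\lesssim h^{-4(k+1)}\prod_{i=1}^k\{\tau+\mathbb I(|a_i-a_0|\le2h^2)\}.$$

The set $G_v$ lies within $O(b)$ of the normal line at $x_v$, so its horizontal sections have diameter $O(b)$. Each $a_i-a_0$ is affine in $w$, with horizontal gradient $2(z_0-z_i)$. For small $c_0$, the vectors $(z_i-z_0)/h$ are uniformly linearly independent. Any $j$ of the constraints thus confine $w$ to a subset of $G_v$ of volume $O(b^m\tau^j)$. It follows that

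$$\int_{G_v}K_\sigma^2\,dw\lesssim h^{-4(k+1)}b^m\tau^k.$$

Let $N_\sigma$ count the tuples in the support of the cutoffs. The number of choices of $X_0$ is Poisson with mean $O(\lambda h^mb^2)=O(\tau^m)$. Given $X_0$, the numbers of choices of the other points are independent Poisson variables with means $O(\lambda h^m\,bh)=O(\tau^p)$. Cauchy–Schwarz over the choices of $X_0$ gives $\mathbb EN_\sigma^2\lesssim\tau^{m+pk}$. Since $\lambda h^{m+2}=\tau^{p+1}$,

$$\mathbb E\|\hat\iota_v\|_2^2\lesssim\max_{k\le m}\ \tau^{-2(p+1)(k+1)}\,b^m\tau^k\,\tau^{m+pk}=h^m\tau^{-(p+1)^2}.\tag{S9}$$

**Step 4: the estimator.** Define the signed densities

$$\hat\alpha_v=(S_{x_v})_\#(\hat\iota_v\hat\nu)-\hat T_\#(\hat\iota_v\hat\nu),\qquad \hat\alpha=\hat T_\#\hat\nu+\sum_v\hat\alpha_v.$$

Using the $n_3$ observations in the last third, set

$$\hat\theta_*=\frac{|\hat H|}{n_3}\sum_iY_i\hat\alpha(W_i)\mp L\int|w-\hat Tw|\,d\hat\nu.$$

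Given $\hat\alpha$, the first term has mean $\kappa\int_HQ\hat\alpha$ and variance $O(\|\hat\alpha\|_2^2/n)$. Each $\hat\alpha_v$ is supported in $H$, while $\hat T_\#\hat\nu$ gives mass $O(b^2)$ to $H^c$. Thus $\int_HQ\hat\alpha=\int Q\hat\alpha+O(b^2)$. By (S5)–(S8), the bias of $\hat\theta_*$ is $O(h+b^2+b^3\tau^{-m})=O(h)$.

Each $\hat\alpha_v$ is independent of all but a bounded number of the others. Also,

$$\Big|\int Q\hat\alpha_v\Big|\lesssim b\|\hat\iota_v\|_1\lesssim b^{1+m/2}\|\hat\iota_v\|_2.$$

By (S9) and (S5), $\operatorname{Var}(\int_HQ\hat\alpha)\lesssim b^{p+1}\tau^{-(p+1)^2}=h^2$. The same independence and Lemma S1(iii) give $\mathbb E\|\hat\alpha-\mathbb E\hat\alpha\|_2^2\lesssim\tau^{-(p+1)^2}$.

Finally, each $\mathbb E\hat\alpha_v$ is bounded. By Lemma S1(iv), any point of its support has its nearest point on $\partial\hat H$ within $O(b)$ of $x_v$. At most $O(\tau^{-m})$ supports overlap, so $\|\mathbb E\hat\alpha\|_2^2\lesssim\tau^{-2m}$. Consequently,

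$$\mathbb E\|\hat\alpha\|_2^2/n\lesssim\tau^{-(p+1)^2}/n\lesssim h^2.$$

The mean squared error is $O(h^2)$, as required. ∎

### A.4 Proof of Theorem 2

**Upper bound.** Obtain $\hat H$, $\hat T$ and $b$ from the first third as in Section A.3. Let $\hat Q$ be the one-nearest-neighbor regression fitted on the second third. Average $\hat Q(\hat Tw)\mp L|w-\hat Tw|$ over the policy values $w$ of the last third.

Replacing $T_H$ by $\hat T$ costs $O(b)$ by Lemma S1. The final average adds $O(n^{-1/2})$.

Every ball of radius $r\le\rho$ centered in $H$ has probability at least $cr^p$. With probability $1-O(1/n)$, every point of $\hat H$ is therefore within $C(\log n/n)^{1/p}$ of the second sample. The nearest-neighbor bias is then $O(b)$. The anchors have a bounded density, so each Voronoi cell receives anchor probability $O(\log n/n)$. The outcome noise thus contributes variance $O(\log n/n)$. The total risk is $O(b)$.

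**Lower bound.** We may assume $\delta<1/(p+1)$. Use Steps 1 and 2 of Section A.2 with $\tau=n^{-\delta}$, no idle cells, $\eta=0$ and all $\zeta_j=1$. Then $Q$ is a fixed function.

Choose a nonzero smooth $\gamma\le0$ supported where $\Delta q>0$. After scaling it down, $\|\gamma\|_{C^2}\le a$, and Lemma S2(ii) gives $F_{s,t}(\gamma)-F_{s,t}(0)\ge c$ for $r\in[r_1,r_2]$. Setting $\gamma_j=\gamma$ removes from $H_0$ a sliver of volume $\asymp h^{p+1}$.

Fix an integer $k$, the level $x_0=0$, and distinct levels $x_1,\dots,x_k\in(1/M,1]$. The weights $\psi_i\propto1/\prod_{l\ne i}(x_i-x_l)$ annihilate polynomials of degree less than $k$. Scale them so that $\psi_0>0$ and $|\psi_i|\le1/(k+1)$.

Under the two priors, give each sliver independently the level $x_i$ with probability $1/(k+1)\pm\psi_i$. Let the density of $W$ be proportional to that level on the sliver, and to one on the rest of $H_0$. Level zero removes the sliver. These laws belong to $\mathcal P_M$. Their designs are within $O(h^2)$ of the uniform law on $H_0$ in total variation, so (S1) and (S2) still apply.

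The prior means of $\theta_*$ differ by at least $c\psi_0h$, and its fluctuations are $o_P(h)$. In the Poisson experiment, the counts in the slivers are sufficient. A sliver at level $x$ has a count with mean $\mu x$, where $\mu\lesssim\tau^{p+1}$. Expanding the Poisson probabilities in powers of $x$ bounds the total variation distance for one sliver by $\sum_{l\ge k}(2\mu)^l/l!$.

The total distance is $O(h^{-m}\tau^{(p+1)k})$, which tends to zero for large fixed $k$. The testing argument of Section A.2 gives risk at least $c_\delta h=c_\delta n^{-1/(p+1)-\delta}$. ∎

### A.5 Proofs of the lemmas

**Proof of Lemma S1.** Steiner's formula gives $|H\triangle\tilde H|\lesssim b^2$, and hence the bound on the policy laws. Also, $|w-T_Hw|=r+\phi(r)$ with $r=\operatorname{dist}(w,H)$. This proves (i).

For (ii), let $x=\Pi_Hw$ and $\tilde x=\Pi_{\tilde H}w$. Convexity gives $(w-x)^\top(\tilde x-x)\le|w-x|b^2$. Adding the symmetric inequality gives $|x-\tilde x|^2\lesssim b^2$. The map $u\mapsto\phi(|u|)u/|u|$ has derivative eigenvalues $\phi'(|u|)$ and $\phi(|u|)/|u|$. On bounded sets these lie in $[c,1]$. This proves the rest of (ii), and also (iii) for the injective map $S_x$.

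If $H=H'+\rho\mathbb B$, its normal at $x$ is $(x-\Pi_{H'}x)/\rho$, and its boundary has reach at least $\rho$ (Koo et al., 2026, Supplementary Material). The normal is $1/\rho$-Lipschitz because $I-\Pi_{H'}$ is nonexpansive. Within distance $r<\rho$ of a set of reach at least $\rho$, the nearest-point map is $\rho/(\rho-r)$-Lipschitz and is constant along normal segments (Federer, 1959, Theorem 4.8). This proves (iv).

It follows that the Lipschitz map $T_H$ is injective on $H^c$. Its absolute Jacobian there is, almost everywhere,

$$\phi'(r)\prod_{i=1}^m\frac{1-\phi(r)k_i}{1+rk_i},$$

where the principal curvatures satisfy $0\le k_i\le1/\rho$. This is bounded below because $\epsilon<\rho$ and $r$ is bounded. The area formula proves (iii). ∎

**Proof of Lemma S2.** On a function of the values $\gamma_\xi(u_i)$, the matrix of derivatives in $\xi$ acts as $\sum_i\chi(u_i)e(u_i)e(u_i)^\top\partial_i$. Its entries commute, so the Cauchy–Binet formula gives (i).

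For (ii), put $X=u+s\nabla\gamma$, $U=I+s\nabla^2\gamma$ and $V=I-t\nabla^2\gamma$. The rows of $\operatorname{adj}V$ are divergence free, and $tU+sV=(s+t)I$. Differentiating in direction $\dot\gamma$ and integrating by parts twice gives

$$\dot F=(s+t)\int\nabla q(X)^\top(\operatorname{adj}V)\nabla\dot\gamma=-(s+t)\int\dot\gamma\,\operatorname{tr}\{\nabla^2q(X)\,U\operatorname{adj}V\}.$$

At $\gamma=0$ this is the first claim. In general, $U\operatorname{adj}V=t^{-1}\{(s+t)\operatorname{adj}V-s(\det V)I\}$. The coefficient of $\dot\gamma$ is thus a polynomial of degree at most $m$ in $\nabla^2\gamma$, with coefficients smooth in $(u,\nabla\gamma)$. Its part of degree $m$ is

$$(-1)^ms(s+t)t^{m-1}\Delta q(X)\det\nabla^2\gamma.$$

Differentiate $m$ more times at zero. The $p$th derivative of $F$ in directions $\gamma_0,\dots,\gamma_m$ is obtained by applying a differential operator to $\prod_i\gamma_i(u_i)$ and integrating over the diagonal $u_0=\dots=u_m=u$. The operator has total order at most $2m$. Its part of order $2m$ is

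$$(-1)^ms(s+t)t^{m-1}\Delta q(u)\det(\nabla_{u_1},\dots,\nabla_{u_m})^2.$$

The $p$th derivative is symmetric in its arguments. Expanding $\Omega$ and symmetrizing shows that $\Omega F$ at zero is this form applied to

$$\frac1{p!}\prod_{i=0}^m\chi(u_i)\ \det(u_1-u_0,\dots,u_m-u_0)^2.$$

This function vanishes to order $2m$ on the diagonal. Only the top-order operator contributes, and all its derivatives must fall on the squared determinant.

For a nonzero real homogeneous polynomial $\mathcal D=\sum_\alpha d_\alpha x^\alpha$, we have $\mathcal D(\partial)\mathcal D=\sum_\alpha\alpha!\,d_\alpha^2>0$. Take $\mathcal D=\det^2$ and $c_p=\mathcal D(\partial)\mathcal D/p!$. The claim follows from $\int\chi^p\Delta q=\int q^2$. ∎

**Proof of Lemma S3.** Translate so that $z^*=0$ and $f(0)=0$. Let $\bar f$ be the piecewise linear interpolant of the labels. On every full-dimensional simplex containing a point $z$ with $|z|\le r_0$,

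$$|\nabla\bar f-\nabla f(z)|\le C(c_0|z|+h).$$

Also, $z^\top\nabla f(z)\ge|z|^2$. For small $c_0$, it follows that $z^\top\nabla\bar f>0$ on all these simplices whenever $Ch\le|z|\le r_0$.

We use the following fact twice. On a simplicial complex, a strict sublevel set $\{\bar f<t\}$ deformation retracts onto the subcomplex spanned by the vertices with labels below $t$. The retraction moves the barycentric weights of the other vertices linearly to zero.

Suppose $Ch\le|v|\le r_0$. Extend $\bar f-f_v$ from the simplices containing $v$ to $\mathbb R^m$, homogeneously about $v$. The extension increases at a positive rate in direction $v$. The set where it is negative is therefore the open subgraph of a continuous function, and is contractible.

This set is also the product of $(0,\infty)$ with the part of the link of $v$ where $\bar f<f_v$. Hence the subcomplex of the link spanned by smaller labels has Euler characteristic one. By definition, $\iota_v$ is one minus this characteristic, so $\iota_v=0$.

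Finally, take $t=r_0^2/8$. For small $h$, we have $\bar f<t$ on $|z|\le Ch$ and $\bar f>t$ on $3r_0/4\le|z|\le r_0$. By radial monotonicity, the sublevel set within the ball is star-shaped. Its associated subcomplex has Euler characteristic one. Counting each simplex at its highest vertex gives $\sum_{f_v<t}\iota_v=1$. The remaining vertices have index zero. ∎
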